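# Extracting Cell Footprints from Bounded Poisson Sources in Polynomial Time at Logarithmic SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

A calcium movie contains many sources that a cell extraction algorithm never captures. We ask when a cell can provably be found in spite of them. We model frames as independent, each a sum of Gaussian noise and a Poisson collection of events of bounded norm. The number, shapes and overlaps of the sources are arbitrary. The signal-to-noise ratio (SNR) is the bound on the event norm divided by the largest standard deviation of a frame in any direction.

We give an algorithm that lists, to any fixed accuracy, every footprint carrying a $1/m$ share of the activity. At SNR of order $\log m$, its running time is polynomial in $m$, the number of pixels and the inverse total activity. At SNR $o(\sqrt{\log m})$, no method succeeds in the worst case with polynomially many frames. At constant SNR the optimal dependence on $m$ is $m^{\Theta(\log\log m)}$, and our algorithm attains it.

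Consequently, at logarithmic SNR, arbitrarily overcomplete dictionaries driven by Poisson events of comparable amplitude can be learned in polynomial time. A constant separation between atoms replaces the usual incoherence or rank assumptions.

## 1 Introduction

The first step in analyzing a calcium movie is to find the spatial footprints of the cells, usually by matrix factorization [2, 3]. Inan, Erdogdu and Schnitzer [1] observed that the fitted factors never explain the whole movie. Neuropil, out-of-focus cells and missed neighbors remain, and they leak into the extracted signals. Their algorithm, EXTRACT, treats these sources as contamination. Their experiments show that it recovers cells when most neighbors are left out of the fit. Their theory, however, concerns location and regression with a known design. It does not say when an unknown footprint can be found among unknown sources.

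Results on dictionary learning give partial answers, under assumptions on the whole collection of footprints. Some require incoherence [4]. Others require a tensor power of the dictionary to be well conditioned [8, 9]. Sum-of-squares methods need neither, and run in polynomial time when the dictionary has bounded spectral norm [6, 7], which limits the number of sources to a constant times the number of pixels. Nearly linear sparsity is also treated in [5], in quasi-polynomial time and with small pairwise overlaps. Uncaptured sources need not satisfy any of these conditions.

We show that these conditions are unnecessary when activity is Poisson, as in the simulated cells of [1], and single events are bounded. The rest of the movie then matters only through its total activity and the largest eigenvalue of the frame covariance. At fixed accuracy, logarithmic SNR suffices for polynomial time. A lower bound shows that this requirement is optimal up to a square.

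The main difficulty is that a frame superposes many events. Separating $m$ arbitrary footprints calls for moments of order $k\approx\log m$. Such moments can be handled implicitly for mixtures, where each sample comes from one component [10, 11]; see also [12]. In a movie, $J$ events may pile up in one direction and contribute $J^k$ to a moment. These rare frames make the usual estimators too noisy for polynomial time.

We therefore replace powers by oscillating functions, which stay bounded under pile-up. The directions in which they should oscillate are the unknown footprints. We build the functions without knowing these directions, by evolving a low-rank approximation of the kernel $e^{\mathrm i\theta\langle x,y\rangle}$ in small steps of $\theta$. Each step is nearly a contraction, so the functions it produces can be averaged accurately enough to take the next step.

## 2 Cell Extraction under Uncaptured Sources

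In this section we introduce the model and state the main results.

### 2.1 Movie Model & Mathematical Setting

We observe independent frames in $\mathbb R^d$ of the form

$$Y=b+\mathcal N(0,\Gamma)+\sum_{x\in\mathcal X}x. \tag{1}$$

Here $\mathcal X$ is a Poisson point process of *events*. Its intensity $\nu$ is any finite measure on the Euclidean unit ball, and it is independent of the Gaussian noise. The baseline $b$, the covariance $\Gamma$ and the measure $\nu$ are unknown. A cell with footprint $s$ puts mass on multiples of $s$. Diffuse sources such as neuropil may form a continuous part of $\nu$.

The model accommodates calcium dynamics. If Poisson spikes decay by a common factor $\gamma$ per frame and the noise is independent over time, then the differences $Y_t-\gamma Y_{t-1}$ at even times satisfy (1). If transients have bounded duration, then sufficiently spaced frames satisfy (1).

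We are given numbers $\rho>0$ and $0<w\le1$ such that

$$\operatorname{Cov}(Y)=\Gamma+\int xx^T d\nu\preceq\rho I,\qquad w_0:=\int\|x\|^4d\nu\ge w. \tag{2}$$

The SNR is $\rho^{-1/2}$ and the *total activity* is $w_0$. The *share* of a set $B$ is $w_0^{-1}\int_B\|x\|^4d\nu$. Since $w_0\le d\rho$, a cell emitting unit-norm events at rate $q$ has share at least $q/(d\rho)$, however many other sources there are.

The *cost* of an algorithm counts frames and real arithmetic operations. Standard matrix decompositions and random sampling are taken to be exact. The letter $C$ denotes absolute constants.

### 2.2 Polynomial-Time Extraction and its Near-Optimality

**Theorem 2.1.** *Assume (1) and (2). Let $m\ge2$, $0<\epsilon<1$ and $k=\epsilon^{-2}\log(2m)$. There is an algorithm of cost*

$$(d/w)^{C}\,(2+k^2\rho)^{Ck} \tag{3}$$

*that returns $O(m\log m)$ vectors with the following property. With probability at least $0.95$, every $x_0$ whose $\epsilon$-ball has share at least $1/m$ is within $10\epsilon$ of a returned vector.*

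For fixed $\epsilon$ and $\rho=O(1/\log^2m)$, the cost is polynomial in $d$, $m$ and $1/w$.

Amplitudes may vary. Suppose the events $as$, with $\|s\|=1$ and $a\in[1/2,1]$, have share $1/m$. Then some $\epsilon$-ball centered on this segment has share at least $\epsilon/m$. Applying the theorem with $m/\epsilon$ and normalizing gives $s$ to within $40\epsilon$.

The next result shows that the SNR must grow with $m$, even for well-separated non-negative footprints and unlimited computation.

**Theorem 2.2.** *Let $m$ be a sufficiently large power of two, and let $\rho\log_2m\ge32$. There is a family of movies satisfying (1) and (2), with $d=4\log_2m$ and $w=\min(1,\rho/2)$, for which the following holds. Each movie has $m$ equally active cells with non-negative unit footprints at mutual distance at least $0.4$. Any method that uses at most*

$$\tfrac12\left(\frac{\rho\log_2m}{32}\right)^{(\log_2m)/10}$$

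*frames and returns at most $m^{3/2}$ vectors will, on some movie of the family, miss a footprint by more than $0.1$ with probability at least $1/2$.*

Thus polynomially many frames do not suffice when $\rho\log m\to\infty$. Take $\epsilon=1/100$, and let $d/w$ be polynomial in $m$. For any fixed $c>0$ and all $\rho\ge(\log m)^{-1+c}$, the two theorems determine the worst-case cost as $m^{\Theta(\log(\rho\log m))}$. At constant SNR this is $m^{\Theta(\log\log m)}$.

The scale $\sqrt{\log m}$ is familiar from Gaussian mixtures [13]. The transfer of lower bounds from mixtures to Poisson sources follows [14].

### 2.3 Specialization to Dictionary Learning

When all sources are separated cells, the list can be made exact.

**Theorem 2.3.** *Assume (1) and (2). Suppose every event is $as_j$ with $1/2\le|a|\le1$, where the $s_j$ are unit vectors with $\|s_j\pm s_l\|\ge\Delta$ for $j\ne l$, and $0<\Delta\le1$. Suppose each cell has share at least $1/m$. For $0<\eta\le\Delta/5$, there is an algorithm of cost (3), with $k=\Delta^{-2}\log(2m/\eta)$, that with probability at least $0.95$ returns exactly one vector per cell, within $\eta$ of $s_j$ or $-s_j$.*

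For non-negative footprints, entrywise absolute values remove the sign.

As an example, take $m$ identically active cells with constant $\Delta$ and no noise, and suppose the footprint matrix has squared spectral norm $O(m/d)$. The theorem gives inverse-polynomial error in polynomial time with $d/\log^2m$ events per frame. The degree of the polynomial does not depend on the overcompleteness $m/d$. The methods of [6, 7] allow more general coefficient laws than ours, but their polynomial-time guarantees require $m=O(d)$.

## 3 Fast Solver for the Moments of a Single Event

Let $\mu$ be the law of $\pm x$, where the sign is uniform and $x$ has law $w_0^{-1}\|x\|^4\nu(dx)$. We never observe a sample from $\mu$. We first identify functions whose $\mu$-averages can nevertheless be estimated from frames.

**Definition 1** (*Chain*). *A chain is a scalar polynomial written as a product $F(y)=W_L(y)\cdots W_1(y)$ of complex matrices $W_r(y)=W_r(0)+\sum_py_pB_{r,p}$. Its bandwidth is $\sum_r\theta_r$, where*

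$$\theta_r^2=\max\Big(\big\|\textstyle\sum_pB_{r,p}^*B_{r,p}\big\|,\ \big\|\sum_pB_{r,p}B_{r,p}^*\big\|\Big).$$

*Its height at radius $R$ is $\prod_r\max(1,\sup_{\|y\|\le R}\|W_r(y)\|)$, with $y$ real.*

Fix an integer $N\ge5$ and put $R=8d(1+\rho)N$. Let $X_\tau$ be the sum of $\tau$ frames minus the sum of $\tau$ other frames. Define

$$\hat I(F)=\sum_{\tau=1}^N\frac{(-1)^{\tau+1}}{\tau}\binom N\tau\|X_\tau\|^4F(X_\tau)\,\mathbf 1\{\|X_\tau\|\le R/2\}. \tag{4}$$

This is a truncated logarithmic series, as used in decompounding [15].

**Proposition 3.1.** *Assume (1) and (2). If $F$ is a chain of bandwidth at most $1/(4\sqrt\rho)$ and height $H$ at radius $R$, then $|\hat I(F)|\le2^NR^4H$ and*

$$\Big|\mathbb E\hat I(F)-2w_0\int F\,d\mu\Big|\le4d^2R^4H\,2^{-N}.$$

The degree of $F$ does not appear. This allows Algorithm 1 to use very long chains.

The algorithm maintains a kernel $K_t(x,y)=u_t(x)^T\Lambda_tu_t(y)$. It multiplies the kernel by $1+\mathrm i\delta\langle x,y\rangle$ and discards small singular values. Recursive compression is used for moments in [10, 11], and truncated real-time evolution is a standard idea for matrix product states [16]. Here the truncation is performed in the unknown space $L^2(\mu)$, and is arranged so that the result stays bounded far outside the support of $\mu$.

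We use Takagi's factorization [17]: every complex symmetric matrix equals $U\Lambda U^T$, with $U$ unitary and $\Lambda$ the diagonal matrix of its singular values.

---

**Algorithm 1** Kernel Evolution (parameters are set in Appendix B)

1. Set $u_0=1$ and $\Lambda_0=1$.
2. **for** $t=0,\dots,L-1$ **do**
   - Put $f(y)=(1,y)\otimes u_t(y)$ and $S=\operatorname{diag}(1,\mathrm i\delta I_d)\otimes\Lambda_t$.
   - From fresh frames and (4), form a positive semidefinite estimate $D^*D$ of $\mathbf G=\int\bar ff^Td\mu$.
   - Factor $DSD^T=U\Lambda_{t+1}U^T+U_\perp\Lambda_\perp U_\perp^T$, where $\Lambda_{t+1}$ holds the singular values that are at least $\lambda$.
   - Set $u_{t+1}(y)=\Lambda_{t+1}^{-1}U^*DSf(y)$.
3. Let $V$ map a coefficient vector to the corresponding combination, in $L^2(\mu)$, of the coordinates of all $u_t$ and $\bar u_t$. Put $J=V(V^*V+\gamma I)^{-1/2}$.
4. **return** estimates $\hat A_p$ of $A_p=J^*x_pJ$ and $\hat e$ of $e=J^*1$, again using (4). Here $x_p$ denotes multiplication by the $p$-th coordinate.

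---

Write $\mathcal M_j=\int x^{\otimes j}d\mu$. Let $\hat{\mathcal M}_j$ be the tensor with entries $\hat e^*\hat A_{p_1}\cdots\hat A_{p_j}\hat e$. This tensor is never formed explicitly.

**Proposition 3.2.** *Assume (1) and (2), and let $k\ge1$ be an integer. With suitable parameters, Algorithm 1 has cost (3), and with probability at least $0.99$,*

$$\|\hat{\mathcal M}_j-\mathcal M_j\|_F\le2^{-k}\qquad(0\le j\le k). \tag{5}$$

## 4 Cell Extraction by Simulating Isolated Events

Consider an ideal experiment in which one event is seen alone. Draw $X\sim\mu$ and $t$ uniform on $[T/2,T]$, and observe $g=\sqrt tX+\mathcal N(0,I)$. The best estimate of the event in mean square is $\bar X=\mathbb E[X\mid t,g]$. Algorithm 2 simulates $\bar X$. We write $\hat A(z)=\sum_pz_p\hat A_p$.

---

**Algorithm 2** Drawing One Footprint

1. Draw $t$ uniformly from $[T/2,T]$, and draw $g\sim\mathcal N(0,I)$.
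2. Average $\sum_{j<k}\hat A\big(\sqrt t(g+\mathrm ig')\big)^j\hat e/j!$ over $4^k$ independent draws $g'\sim\mathcal N(0,I)$. Call the result $c$.
3. Put $\hat Z=\operatorname{Re}\hat e^*c$ and $\hat Z_1=(\operatorname{Re}\hat e^*\hat A_pc)_{p\le d}$.
4. With probability $\min(1,2^{-k}\hat Z_+)$, **return** $\hat X=\hat Z_1/\hat Z$. Otherwise start again.

---

**Proposition 4.1.** *Let $T\ge1$, $0<\eta<1$ and $k\ge6T+2\log_2(4/\eta)$, and assume (5). Algorithm 2 makes at most $2^{k+1}$ trials on average. Its output can be coupled with the ideal experiment so that $\mathbb P(\|\hat X-\bar X\|>\eta)\le\eta$. Moreover, for every $x$ and $r>0$,*

$$\mathbb E\big[\|\bar X-x\|^2\,\big|\,X=x\big]\le2r^2+\frac4T\log\frac1{\mu(B(x,r))}. \tag{6}$$

The bound (6) is a form of the mismatched estimation identity [18]. It involves only the mass near $x$, which is why the other sources may be arbitrary. Theorems 2.1 and 2.3 follow by running Algorithm 1 once and Algorithm 2 repeatedly. All proofs are in the supplementary material.

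## 5 Conclusion

For bounded Poisson activity at logarithmic SNR, footprints can be extracted to fixed accuracy in polynomial time, whatever the shapes and overlaps of the uncaptured sources. At constant SNR, the same algorithm is optimal up to the constant in the exponent.

The result has limits. It recovers footprints and does not estimate traces. It excludes single events of unbounded size, which the contamination model of [1] allows. The polynomial has high degree, and we do not propose the algorithm for practical use. Whether polynomial time is possible at SNR between $\sqrt{\log m}$ and $\log m$ remains open.

# Supplementary Material

## A Proof of Proposition 3.1

Let $\nu_s$ be the sum of $\nu$ and its reflection through the origin. Each $X_\tau$ has the law at time $\tau$ of the centered Lévy process with generator

$$\mathcal LG(y)=\operatorname{tr}(\Gamma\nabla^2G(y))+\int\big[G(y+x)-G(y)-\partial_xG(y)\big]\,\nu_s(dx).$$

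We use the same notation $X_\tau$ for this process.

### A.1 Powers of the generator

The following bound uses row and column norms in the manner of non-commutative Khintchine inequalities [19].

**Lemma A.1.** *If $G$ is a chain of bandwidth $\theta$ and height $H$ at radius $R$, then $|\mathcal L^nG(y)|\le H(\rho\theta^2)^n$ for $\|y\|\le R-n$.*

*Proof.* Write $B_r(v)=\sum_pv_pB_{r,p}$, and write $2\Gamma=\sum_lg_lg_l^T$. Define a finite measure on pairs $(v,\sigma)\in\mathbb R^d\times\{0,1\}$ by

$$\omega=\nu_s\otimes\delta_1+\sum_l\delta_{g_l}\otimes\delta_0.$$

It satisfies $\int vv^Td\omega\preceq2\rho I$.

Expand $G(y+x)$ using $W_r(y+x)=W_r(y)+B_r(x)$. Subtracting $G(y)+\partial_xG(y)$ leaves the terms with at least two factors $B_r(x)$. Group these terms by their first and last such positions $r<r'$. Summing over the positions in between restores the factors $W(y+x)$ there. Likewise, $\frac12\partial_v^2G(y)$ is the sum over $r<r'$ of the products with two such insertions and no shift.

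Hence $\mathcal LG$ is the sum over $r<r'$ of the $\omega$-integral of a modified product. In it, factors $r$ and $r'$ are replaced by $B_r(v)$ and $B_{r'}(v)$, and the factors strictly between them are evaluated at $y+\sigma v$.

The modified product is again a chain in $y$. Its linear parts are unchanged, except that they vanish at $r$ and $r'$. We may therefore iterate. Thus $\mathcal L^nG(y)$ is a sum over sequences of pairs $r_l<r_l'$, $1\le l\le n$, with all $2n$ positions distinct. Each term is an $\omega^{\otimes n}$-integral of a product. Positions $r_l$ and $r_l'$ carry $B_{r_l}(v_l)$ and $B_{r_l'}(v_l)$. Any other position $r$ carries

$$W_r\Big(y+\sum_{l:\,r_l<r<r_l'}\sigma_lv_l\Big),$$

whose argument has norm at most $R$.

Read one term from right to left. Call $l$ *open* after position $r_l$ and until position $r_l'$. Regard the partial product as a vector-valued function of the open variables, with the $L^2$ norm of the product of copies of $\omega$. There are three kinds of step.

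- Position $r_l$ applies $c\mapsto(v\mapsto B_{r_l}(v)c)$. Its norm is at most $\sqrt{2\rho}\,\theta_{r_l}$, because $\int\|B_r(v)c\|^2d\omega\le2\rho\sum_p\|B_{r,p}c\|^2$.
- Position $r_l'$ applies $c(\cdot)\mapsto\int B_{r_l'}(v)c(v,\sigma)\,d\omega$. We may integrate here because no later factor depends on this variable. The adjoint is a map of the first kind with $B^*$ in place of $B$, so the norm is at most $\sqrt{2\rho}\,\theta_{r_l'}$.
- Every other position multiplies pointwise by a matrix. These norms have product at most $H$.

The term is therefore at most $H\prod_l2\rho\,\theta_{r_l}\theta_{r_l'}$ in modulus. Summing, and using $\sum_{r<r'}\theta_r\theta_{r'}\le\theta^2/2$, proves the lemma. ∎

### A.2 Extrapolation to time zero

We have $\|y\|^4F(y)=R^4\sum_{p,q}G_{pq}(y)$, where $G_{pq}=(y_p/R)^2(y_q/R)^2F$. Each $G=G_{pq}$ is a chain of height $H$. Its bandwidth $\theta$ satisfies $\sqrt\rho\,\theta\le1/4+4\sqrt\rho/R\le0.3$. Put $a=0.09<1/(4e)$. Lemma A.1 gives

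$$|\mathcal L^nG(y)|\le Ha^n\qquad(n\le N+1,\ \|y\|\le R/2+1).$$

Let $\xi$ be the exit time of the process from the ball of radius $R/2$. Jumps have norm at most one, so the stopped process stays within radius $R/2+1$. Each coordinate satisfies $\mathbb Ee^{\pm X_{N,p}}\le e^{2\rho N}$. Doob's inequality gives

$$\pi_0:=\mathbb P(\xi\le N)\le2d\exp\big(2\rho N-4\sqrt d(1+\rho)N\big)\le e^{-2N}.$$

Set $h_n(\tau)=\mathbb E\,\mathcal L^nG(X_{\tau\wedge\xi})$. For $n\le N$ and $\tau\le N$, Dynkin's formula gives

$$h_n(\tau)=\mathcal L^nG(0)+\int_0^\tau\big(h_{n+1}(s)+r_{n+1}(s)\big)\,ds,\qquad|r_{n+1}|\le Ha^{n+1}\pi_0.$$

Let $P(\tau)=\sum_{n\le N}\mathcal L^nG(0)\tau^n/n!$. Iterating the last display yields

$$|h_0(\tau)-P(\tau)|\le H\frac{(aN)^{N+1}}{(N+1)!}+H\pi_0e^{aN}\le2H4^{-N}.$$

Also, $h_0(\tau)$ differs from $\mathbb E[G(X_\tau)\mathbf 1\{\|X_\tau\|\le R/2\}]$ by at most $2H\pi_0\le2H4^{-N}$.

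Since $P(0)=0$, the quotient $P(\tau)/\tau$ is a polynomial of degree below $N$. Its $N$-th difference vanishes, which says

$$P'(0)=\sum_{\tau=1}^N\frac{(-1)^{\tau+1}}\tau\binom N\tau P(\tau).$$

The absolute values of these coefficients sum to at most $2^N$. Finally, $G$ and its first two derivatives vanish at the origin, so $P'(0)=\mathcal LG(0)=\int G\,d\nu_s$. Summing over $p,q$ and multiplying by $R^4$ proves the bias bound. The bound on $|\hat I(F)|$ is immediate. ∎

### A.3 Estimating averages

Average $\lceil16^N/\alpha\rceil$ independent copies of $\hat I(F)$. By Chebyshev's inequality, with probability at least $1-\alpha$ the result is within $5d^2R^4H2^{-N}$ of $2w_0\int F\,d\mu$. Now divide by the corresponding estimate for $F=1$. If $5d^2R^42^{-N}\le w$, then with probability at least $1-2\alpha$ the ratio estimates $\int F\,d\mu$ with error at most

$$10\,d^2R^4H\,2^{-N}/w. \tag{7}$$

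## B Proof of Proposition 3.2

### B.1 Parameters

Put

$$Q=\frac{2d}{w}(2+k^2\rho)^k,\qquad\Theta=\min\Big(k,\frac1{16\sqrt\rho}\Big),\qquad h=\frac{\Theta}{10k},\qquad\kappa=2e^\Theta.$$

Let $L=10k\lceil Q^{C_1}\rceil$ with $C_1\ge1$, and let $N=\lceil C_2\log L\rceil$. Set

$$\delta=\frac\Theta L,\qquad\lambda=\frac1{\kappa L^4},\qquad\gamma=\frac1{(\kappa L)^2},\qquad\zeta=\frac{(\lambda/\kappa)^5}{252\,d}.$$

These four numbers and their inverses are $L^{O(1)}$, with exponents independent of $C_1$ and $C_2$.

The algorithm will need $L^{O(1)}$ averages of chains, each to accuracy $L^{-O(1)}$, again with absolute exponents. We show below that these chains have bandwidth at most $4\Theta$ and height at most $9$. By (7), a large absolute constant $C_2$ provides all the averages at cost $L^{O(1)}$, with total failure probability at most $0.01$. Fresh frames make each estimate independent of the chain being averaged.

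With $C_2$ fixed, we have $\Theta R\le Q^{O(1)}\log L$ and $1/h=\max(10,160k\sqrt\rho)$. A large absolute constant $C_1$ therefore ensures

$$L\ge\Theta^2R^2,\qquad L\ge(2/h)^k(k^2+4)\,2^{4k+3}. \tag{8}$$

The total cost is $Q^{O(1)}$, which is (3). We abort if some $\Lambda_t$ has more than $\kappa/\lambda$ rows. By (9) below, this cannot happen when the estimates are accurate.

### B.2 The functions remain estimable

We show by induction that, as long as each estimate satisfies $\|D^*D-\mathbf G\|\le\zeta$,

$$\int\bar u_tu_t^Td\mu\preceq\Big(1+\frac1{4L}\Big)I,\qquad\operatorname{tr}\Lambda_t\le\big(\chi(1+\delta)\big)^t\le\kappa, \tag{9}$$

where $\chi=1+1/(2L)$. Both hold at $t=0$.

Assume (9) at time $t$. Write $D=[D_0\ D_1\cdots D_d]$ in blocks matching $f$. For $c=(c_0,\dots,c_d)$,

$$\Big\|\sum_{p=0}^dD_pc_p\Big\|^2\le\int\Big|u_t^Tc_0+\sum_{p\ge1}x_p\,u_t^Tc_p\Big|^2d\mu+\zeta\|c\|^2. \tag{10}$$

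Since $\|x\|\le1$ and $d\zeta\le1/(4L)$, this gives

$$\|D_0\|^2\le\chi,\qquad\Big\|\sum_{p\ge1}D_p^*D_p\Big\|\le\chi,\qquad\Big\|\sum_{p\ge1}D_pD_p^*\Big\|\le\chi. \tag{11}$$

For the second bound, sum (10) over single blocks. For the third, take $c_0=0$ and apply Cauchy–Schwarz inside the integral. In particular, $\|D\|^2\le3$.

Next take $c_p=\mathrm i\delta y_pc_0$ in (10). For real $y$ we have $|1+\mathrm i\delta\langle x,y\rangle|^2\le1+\delta^2\|y\|^2$, so

$$\Big\|D_0+\mathrm i\delta\sum_py_pD_p\Big\|^2\le\chi\,(1+\delta^2\|y\|^2). \tag{12}$$

The absence of a first-order term in $\delta$ is what keeps the chains bounded.

Put $\beta_t=\Lambda_tu_t$. The update reads

$$\beta_{t+1}(y)=U^*\Big(D_0+\mathrm i\delta\sum_py_pD_p\Big)\beta_t(y).$$

By (11), each coordinate of $\beta_{t+1}$ is a chain of bandwidth at most $L\delta\sqrt\chi\le1.5\,\Theta$. By (12) and (8), its height is at most $\exp(1/4+\Theta^2R^2/(2L))<3$. The same bounds hold for its complex conjugate.

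Every integrand in Algorithm 1 is a known factor, of size at most $(\delta\lambda)^{-2}$, times a product of two such coordinates and at most two factors $\delta y_p$. Since $\delta R\le1$, this product has height at most $9$. Its bandwidth is at most $3\Theta+2\delta\le4\Theta$. So (7) applies as claimed in B.1. Projecting an estimated Gram matrix onto the positive semidefinite cone does not increase its Frobenius error.

It remains to propagate (9). Let $\lambda_a$ be the diagonal entries of $\Lambda_t$, and let $d_{p,a}$ be the $a$-th column of $D_p$. Then

$$DSD^T=\sum_a\lambda_a\Big(d_{0,a}d_{0,a}^T+\mathrm i\delta\sum_{p\ge1}d_{p,a}d_{p,a}^T\Big).$$

By (11), its nuclear norm is at most $\chi(1+\delta)\operatorname{tr}\Lambda_t$. This bounds $\operatorname{tr}\Lambda_{t+1}+\operatorname{tr}\Lambda_\perp$.

Finally, $u_{t+1}^T=f^TP$ with $P=SD^T\bar U\Lambda_{t+1}^{-1}$. We have $\|P\|\le2\kappa/\lambda$, and Takagi's factorization gives $DP=U$. Therefore

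$$\int\bar u_{t+1}u_{t+1}^Td\mu=P^*\mathbf GP\preceq\big(1+4\zeta\kappa^2/\lambda^2\big)I\preceq\Big(1+\frac1{4L}\Big)I.$$

This completes the induction.

### B.3 The kernels are accurate

For any matrix $E$, the kernel $f(x)^TEf(x')$ has squared $L^2(\mu\otimes\mu)$ norm $\operatorname{vec}(E)^*(\mathbf G\otimes\mathbf G)\operatorname{vec}(E)$. Replacing $\mathbf G$ by $D^*D$ bounds this by $\|DED^T\|_F^2+7\zeta\|E\|_F^2$.

Take $E=S-P\Lambda_{t+1}P^T$. Its kernel is $(1+\mathrm i\delta\langle x,x'\rangle)K_t-K_{t+1}$. We have $DED^T=U_\perp\Lambda_\perp U_\perp^T$, whose squared Frobenius norm is at most $\lambda\kappa$. Also $\|E\|_F\le6\sqrt d\,\kappa^3/\lambda^2$. By the choice of $\zeta$, the squared norm of the kernel is at most $2\lambda\kappa=2/L^4$.

Let $\varepsilon_t$ be the $L^2(\mu\otimes\mu)$ distance from $K_t$ to $e^{\mathrm it\delta\langle x,x'\rangle}$. Then $\varepsilon_0=0$ and

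$$\varepsilon_{t+1}\le\sqrt{1+\delta^2}\,\varepsilon_t+\delta^2/2+\sqrt2/L^2.$$

Since $(1+\delta^2)^{L/2}\le2$, we obtain $\varepsilon_t\le(\Theta^2+3)/L$ for all $t\le L$.

Identify kernels with integral operators on $L^2(\mu)$, and put $\Pi=JJ^*$. Then $0\preceq\Pi\preceq I$ and $\|(I-\Pi)V\|\le\sqrt\gamma/2$. By (9), both $K_t$ and $\bar K_t$ equal $V$ composed with an operator of norm at most $2\kappa$. Consequently,

$$\big\|(I-\Pi)\,e^{\mathrm i\theta\langle x,x'\rangle}\big\|\le\frac{k^2+4}L\qquad\big(\theta\in\delta\mathbb Z,\ |\theta|\le\Theta\big). \tag{13}$$

### B.4 From kernels to moments

Fix $j\le k$. The series $(\arcsin z)^j=\sum_na_nz^n$ has non-negative coefficients with sum at most $2^j$. For $|v|\le1$ we have

$$v^j=h^{-j}\sum_na_n\sin^n(hv).$$

The terms with $n>10k$ contribute at most $(2/h)^kh^{10k}$. The other terms form a combination of the functions $e^{\mathrm ilhv}$, $|l|\le10k$, with coefficients of total modulus at most $(2/h)^k$. These frequencies are covered by (13), because $10k$ divides $L$. Using (8) and $h\le0.1$,

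$$\big\|(I-\Pi)\langle x,x'\rangle^j\big\|\le(2/h)^k\Big(\frac{k^2+4}L+h^{10k}\Big)\le2^{-4k-2}.$$

Let $\Phi_j$ map a tensor $\mathcal A$ to the function $\mathcal A[x^{\otimes j}]$ in $L^2(\mu)$. The operator $\Phi_j\Phi_j^*$ has kernel $\langle x,x'\rangle^j$. Hence $\|(I-\Pi)\Phi_j\|\le2^{-2k-1}$.

The entries of $\mathcal M_j$ are $\langle1,x_{p_1}\cdots x_{p_j}\rangle_\mu$, whereas

$$e^*A_{p_1}\cdots A_{p_j}e=\langle1,\Pi x_{p_1}\Pi\cdots x_{p_j}\Pi1\rangle_\mu.$$

Insert the $j+1$ copies of $\Pi$ from left to right. For $0\le r\le j$, the resulting differences have entries

$$\big\langle\psi_{p_1\dots p_r},\,(I-\Pi)x_{p_{r+1}}\cdots x_{p_j}\big\rangle_\mu,\qquad\psi_{p_1\dots p_r}=x_{p_r}\Pi\cdots x_{p_1}\Pi1.$$

Since $\|x\|\le1$, we have $\sum\|\psi_{p_1\dots p_r}\|^2\le1$. Each difference therefore has Frobenius norm at most $\|(I-\Pi)\Phi_{j-r}\|$. The total is at most $(k+1)2^{-2k-1}\le2^{-k-1}$.

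We still have to replace $A_p$ and $e$ by estimates. They are computed from $V^*V$, $V^*x_pV$ and $V^*1$. On positive semidefinite matrices, $X\mapsto(X+\gamma I)^{-1/2}$ is $\gamma^{-3/2}$-Lipschitz in Frobenius norm. Entrywise accuracy $L^{-O(1)}$ thus suffices to estimate both $e$ and the stacked operator $c\mapsto(A_pc)_p$ to within $\zeta'=2^{-k}/(4k+8)$.

Both have norm at most one. The tensor is obtained by applying the stacked operator $j$ times to $e$ and then contracting with $e^*$. The additional Frobenius error is at most $(1+\zeta')^{k+2}-1\le2^{-k-1}$. This proves (5). ∎

## C Proof of Proposition 4.1

### C.1 Simulation

Let $\mathbb E_0$ denote expectation over one trial of Algorithm 2. Define

$$(Z,Z_1)=\int(1,x)\exp\big(\sqrt t\langle g,x\rangle-t\|x\|^2/2\big)\,\mu(dx).$$

In the ideal experiment, $(t,g)$ has density $Z$ relative to its law in a trial, and $\bar X=Z_1/Z$. Also $\mathbb E_0Z^2\le e^T$.

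Put $z=g+\mathrm ig'$. Then $Z=\mathbb E_{g'}F$, where $F=\sum_jt^{j/2}\mathcal M_j[z^{\otimes j}]/j!$. Homogeneous polynomials in $z$ of different degrees are orthogonal, and

$$\mathbb E\big|\mathcal A[z^{\otimes j}]\big|^2\le2^jj!\,\|\mathcal A\|_F^2.$$

Let $\hat F$ be the same series with $\hat{\mathcal M}_j$ in place of $\mathcal M_j$, restricted to $j<k$. By (5) and $\|\mathcal M_j\|_F\le1$,

$$\mathbb E|\hat F-F|^2\le4^{-k}\sum_{j<k}\frac{(2T)^j}{j!}+\sum_{j\ge k}\frac{(2T)^j}{j!}\le4^{-k}e^{8T}.$$

Averaging $F$ over $4^k$ draws of $g'$ estimates $Z$ with mean square error at most $4^{-k}e^{2T}$. The same argument applies to $Z_1$, using $\mathcal M_{j+1}$. Hence

$$\mathbb E_0|\hat Z-Z|\le\eta_0,\qquad\mathbb E_0\|\hat Z_1-Z_1\|\le\eta_0,\qquad\eta_0:=2^{1-k}e^{4T}\le\eta^2/8.$$

Put $\tilde Z=\min(\hat Z_+,2^k)$. Then $\mathbb E_0|\tilde Z-Z|\le\eta_0+2^{-k}e^T\le2\eta_0$. A trial is therefore accepted with probability at least $2^{-k-1}$. The accepted trial has density $\tilde Z/\mathbb E_0\tilde Z$, which is within total variation $2\eta_0$ of the density $Z$.

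Under the density $Z$, the variable $(|\hat Z-Z|+\|\hat Z_1-Z_1\|)/Z$ has mean at most $2\eta_0$. It exceeds $\eta/2$ with probability at most $4\eta_0/\eta$. Otherwise $\|\hat X-\bar X\|\le\eta$, because $\|\bar X\|\le1$. The total failure probability is at most $2\eta_0+4\eta_0/\eta\le\eta$.

### C.2 Accuracy of the ideal experiment

Given $X=x$, realize the observation as $\sqrt t\,g=tx+W_t$, where $W$ is a Brownian motion. Let $\bar X_t$ be the posterior mean at time $t$, and put

$$\mathcal Z_t=\int\exp\big(\langle W_t,x'-x\rangle-t\|x'-x\|^2/2\big)\,\mu(dx').$$

Itô's formula gives

$$d\log\mathcal Z_t=\langle\bar X_t-x,dW_t\rangle-\tfrac12\|\bar X_t-x\|^2dt.$$

The integrand is bounded, so the stochastic integral has mean zero. Restricting the integral defining $\mathcal Z_T$ to $B(x,r)$ and applying Jensen's inequality, we get

$$\int_0^T\mathbb E\|\bar X_t-x\|^2dt=-2\,\mathbb E\log\mathcal Z_T\le Tr^2+2\log\frac1{\mu(B(x,r))}.$$

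Averaging over $t\in[T/2,T]$ gives (6). ∎

## D Proofs of Theorems 2.1 and 2.3

In both proofs we run Algorithm 1 once, and then Algorithm 2 independently $n=\lceil4m\log(100m)\rceil$ times. We stop if the number of trials exceeds $100n2^{k+1}$, where $k$ is the moment order. This adds at most $0.01$ to the failure probability. The moment order required by Proposition 4.1 will be at most a constant times the $k$ of each theorem, so the cost is (3).

**Theorem 2.1.** Take $T=4\epsilon^{-2}\log(2m)$ and tolerance $\eta=\epsilon/(8m)$. Call $x_0$ *heavy* if its $\epsilon$-ball has share at least $1/m$. For heavy $x_0$ we have $\mu(B(x_0,\epsilon))\ge1/(2m)$.

For $x$ in this ball, (6) with $r=2\epsilon$ bounds the conditional mean square error by $9\epsilon^2$. So $\|\bar X-x\|\le6\epsilon$ with conditional probability at least $3/4$. It follows that

$$\mathbb P\big(\|\hat X-x_0\|\le8\epsilon\big)\ge\frac3{8m}-\eta\ge\frac1{4m}.$$

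Choose a maximal set of heavy points at mutual distance greater than $2\epsilon$. Their $\epsilon$-balls are disjoint, so there are at most $m$ of them. With probability at least $0.99$, each is within $8\epsilon$ of one of the $n$ outputs. Every heavy point is within $2\epsilon$ of a chosen one. ∎

**Theorem 2.3.** The measure $\mu$ lives on at most $2m$ segments $\pm[1/2,1]s_j$. For unit vectors $s,s'$ we have

$$\|as-a's'\|^2=(a-a')^2+aa'\|s-s'\|^2,$$

so distinct segments are at distance at least $\Delta/2$.

Fix $t$. Let $p_I$ be the sub-probability density of $g$ on the event that $X$ lies in segment $I$. Let $X'$ be a fresh draw from the posterior. For $I\ne I'$, a separating hyperplane with margin $\Delta/4$ gives

$$\mathbb P(X\in I,\,X'\in I')\le\int\min(p_I,p_{I'})\le\big(\mu(I)+\mu(I')\big)\,e^{-T\Delta^2/64}.$$

The expected posterior mass outside the segment of $X$ is therefore at most $4me^{-T\Delta^2/64}$.

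Use tolerance $\eta'=\eta/(400n)$ in Proposition 4.1. Choose $T=O(\Delta^{-2}\log(2m/\eta))$ so that this expected mass is at most $\eta'^2$. By Markov's inequality and the convexity of the segments, with probability at least $1-2\eta'$ the output $\hat X$ is within $3\eta'$ of the segment of $X$. After normalization it is within $12\eta'\le\eta$ of the corresponding $\pm s_j$.

With probability at least $0.98$, this holds for all $n$ draws and every cell is drawn. Up to sign, outputs from one cell are then within $0.4\Delta$ of each other, and outputs from different cells are at least $0.6\Delta$ apart. Keep one output from each group. ∎

## E Proof of Theorem 2.2

Let $K=2\log_2m$. There is a linear code $\mathcal C\subset\mathbb F_2^K$ of dimension $K/2$ such that both $\mathcal C$ and $\mathcal C^\perp$ have minimum distance greater than $K/10$. Indeed, at most $2^{0.47K}$ vectors have weight at most $K/10$. Each nonzero vector lies in a uniformly random code of this dimension with probability at most $2^{-K/2}$, and the same holds for the dual. A union bound suffices for large $K$.

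For $c\in\{0,1\}^K$ put $s_c=(c,\mathbf 1-c)/\sqrt K$. These are non-negative unit vectors, and $\|s_c-s_{c'}\|^2$ is $2/K$ times the Hamming distance.

Movie $v\in\{0,1\}^K$ has the events $s_c$ with $c\in v+\mathcal C$, each at rate $w/m$. Its baseline is zero and $\Gamma=(\rho/2)I$. It satisfies (2), and its footprints are more than $0.4$ apart. We compare it with a reference movie, in which the total rate $w$ is spread uniformly over all $2^K$ vectors $s_c$.

Let $p_v$ and $p_*$ be the densities of one event plus noise in the two movies. Put $z_l=(y_l-y_{K+l})/\sqrt\rho$ and $a=(K\rho)^{-1/2}$. Given $c$, the $z_l$ are independent $\mathcal N(a(2c_l-1),1)$ variables, and the sums $y_l+y_{K+l}$ carry no information about $c$. Averaging over the coset gives

$$\frac{p_v}{p_*}=\mathbb E_{c\in v+\mathcal C}\prod_l\big(1+(2c_l-1)\tanh(az_l)\big)=\sum_{u\in\mathcal C^\perp}\pm\prod_{l:\,u_l=1}\tanh(az_l).$$

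Under $p_*$ the $z_l$ are independent and symmetric, so these terms are orthogonal. Moreover, $\mathbb E\tanh^2(az_l)\le a^2(1+a^2)\le2/(K\rho)$. Hence

$$\chi^2(p_v\,\|\,p_*)\le2^{K/2}\Big(\frac2{K\rho}\Big)^{K/10}=\Big(\frac{64}{K\rho}\Big)^{K/10}.$$

Now condition on the number of events in a frame, and exchange the events one at a time. The mean number is $w\le1$. So the total variation distance between the two frame laws is at most

$$\mathrm{TV}(p_v,p_*)\le\tfrac12\Big(\frac{64}{K\rho}\Big)^{K/20}.$$

With the number of frames allowed in the theorem, the two data sets are within total variation $1/4$.

Under the reference movie, the output list does not depend on $v$. The vectors $s_v$ lying in one ball of radius $0.1$ have indices at mutual Hamming distance at most $0.02K$, so there are at most $2^{0.15K}$ of them. A list of $m^{3/2}=2^{0.75K}$ vectors therefore comes within $0.1$ of $s_v$ for at most a $2^{-0.1K}$ fraction of all $v$.

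Averaging over $v$, there is a movie $v$ on which the method finds the footprint $s_v$ with probability at most $1/4+2^{-0.1K}\le1/2$. ∎
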